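# Lower Bounds For Black-Box Bottleneck Optimization With Unsorted Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse maximum flow problem under Chebyshev norm is a maximum capacity path problem. A reduction of Gabow and Tarjan, extended by Punnen to all bottleneck problems on $m$ elements, solves it with $O(\log^* m)$ calls to an algorithm for ordered capacities. We show that this reduction is optimal among those that access the capacities only by comparisons and the feasible sets only through such a solver. With $r\le\log^*m-5$ calls, $\Theta(m\log^{(r)}m)$ comparisons are necessary and sufficient. The lower bound holds for randomized reductions, on series-parallel digraphs, and for a solver that returns both an optimal path and an optimal cut. We then consider incremental solvers, whose work can be interrupted and undone, and prove that every deterministic reduction still needs $\Omega(m\,\alpha(m))$ comparisons and solver steps, where $\alpha$ is the inverse Ackermann function. These are black-box bounds, and they do not apply to algorithms that inspect the graph freely.

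**Keywords:** bottleneck problems, maximum capacity path, inverse maximum flow, comparison model, lower bounds

## 1 Introduction

In a *bottleneck problem* a feasible set is judged by its worst element. Such problems arise naturally in inverse optimization under Chebyshev norm. Güler and Hamacher [8] show that the inverse maximum flow problem under $\ell_\infty$-norm is a maximum capacity path problem on the residual graph. Conversely, every maximum capacity path problem with positive capacities arises in this way, from the zero flow with unit weights. The optimal solutions of a bottleneck problem depend only on the order of the capacities, and they are often found in linear time once this order is known. Hence, the main question is how much of the order has to be computed.

Gabow and Tarjan [6] showed that very little of it is needed. They solve the bottleneck path and arborescence problems on digraphs with $m$ arcs in $O(m\log^*m)$ time. Punnen [10] turned their method into a general theorem: an $O(\xi(m))$ algorithm for ordered capacities, with $\xi(m)\ge m$, yields an $O(\xi(m)\log^*m)$ algorithm for arbitrary ones. This is the source of the $O(m\log^*m)$ bound quoted in [8]. Chechik *et al.* [4] give a randomized algorithm for the two graph problems which is faster on graphs that are not too sparse, but keeps the factor $\log^*m$ on sparse graphs. They ask for a linear time algorithm in the comparison model, a question that Gorbachev [7] has recently restated. A better general reduction would answer it, and would speed up every other bottleneck problem with a linear time algorithm for ordered capacities. We are not aware of any earlier lower bound for such reductions.

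Let $E$ be a set of $m$ elements with distinct capacities $c_e$. Throughout, $m$ is a power of two and logarithms have base 2. We write $\log^{(r)}$ for the $r$-fold logarithm and $\log^*m=\min\{r:\log^{(r)}m\le1\}$. Here we prove that Punnen's theorem cannot be improved for $\xi(m)=\Theta(m)$, even with randomization, and we determine the whole trade-off between solver calls and comparisons (Theorem 5 and Corollary 6). Moreover, we study a much stronger kind of access, in which elements are switched on one at a time and the work of the solver can be watched, interrupted and undone. Even then no deterministic reduction has constant overhead (Theorem 12). We claim neither a matching upper bound nor a randomized lower bound in this second model.

Our instances are easy for an algorithm that sees the graph. The results therefore do not settle the running time of the maximum capacity path problem. They show that a linear bound cannot come from using the ordered problem as a black box, nor, deterministically, from scheduling forward searches more cleverly.

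The nested windows of Section 2 resemble those in the lower bounds for multi-pass selection of Munro and Paterson [9] and Chan [3]. The device of answering comparisons by moving elements down a tree, used in Section 3, goes back to Atallah and Kosaraju [1] and Borodin *et al.* [2].

## 2 Reductions to an Ordered Solver

We write $e\prec e'$ if $c_e>c_{e'}$, so the *true order* $\prec$ lists $E$ by decreasing capacity. Let $\mathfrak R$ be a clutter on $E$, i.e., a family of subsets none of which contains another. Its blocker $b(\mathfrak R)$ consists of the minimal sets meeting every member of $\mathfrak R$. We first recall the bottleneck duality.

**Theorem 1.** (Edmonds and Fulkerson [5]) *For every clutter $\mathfrak R$ and all capacities,*
$$\max_{R\in\mathfrak R}\min_{e\in R}c_e=\min_{S\in b(\mathfrak R)}\max_{e\in S}c_e .$$

The element attaining this value is the *bottleneck element*. It is the last element of the shortest prefix of $\prec$ that contains a member of $\mathfrak R$. For the maximum capacity path problem, $\mathfrak R$ consists of the elementary $s-t$ paths and $b(\mathfrak R)$ of the minimal $s-t$ cuts.

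An ***ordered solver*** receives an arbitrary linear order $\pi$ on $E$. It returns the bottleneck element with respect to $\pi$, together with an optimal $R\in\mathfrak R$ and an optimal $S\in b(\mathfrak R)$ as subsets of $E$. A ***reduction*** knows $E$ and has to find the bottleneck element of $\prec$. It may compare capacities and call the solver, and it has no other access to $c$ or $\mathfrak R$. All further computation is free.

The next statement is the method of [6, 10] carried out in $r$ rounds. We include the short argument.

**Theorem 2.** *For $1\le r<\log^*m$ there is a deterministic reduction with $r$ calls and $O(m\log^{(r)}m)$ comparisons.*

**Proof:** Let $y_i=\log^{(r-i)}m$. Initially all elements are candidates. In round $i=1,\dots,r$, split the candidates by repeated median finding into about $y_i^2$ consecutive classes of nearly equal size, or into singletons if there are fewer candidates. Submit an order that lists these classes and the classes discarded earlier correctly. The returned element lies in the same class as the true bottleneck element, and this class becomes the new candidate set. Round 1 needs $O(my_0)$ comparisons. Round $i+1$ starts with $O(m/y_i^2)$ candidates and needs $O(m/y_i)$ comparisons. These terms sum to $O(my_0)$, and one candidate remains since $y_r=m$. ■

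For the lower bound, let $r,q\ge1$ be integers with
$$2^{12}q\le\log^{(r)}m. \tag{1}$$
Set $k_0=1$ and, for $i=1,\dots,r$,
$$\varepsilon_i=2^{-i-4},\qquad \log T_i=32\,q\,k_{i-1}/\varepsilon_i,\qquad k_i=k_{i-1}T_i .$$
Then $k_1=2^{1024q}$. For $i\ge2$ we have $k_{i-1}\ge\max\{q,2^{i+10}\}$, so $\log k_i\le k_{i-1}^3$ and $\log(k_i^4)\le k_{i-1}^4$. By (1) this gives $k_r^4\le m$. In particular, $m/k_r\ge8$.

We construct a random instance. The true order is uniformly random, and $W_0=E$. For $i=1,\dots,r$, divide $W_{i-1}$ into $T_i$ equal segments that are consecutive in the true order, and choose $t_i\in\{1,\dots,T_i\}$ uniformly and independently. Let $W_i$ be segment $t_i$. Let $L_i$ and $H_i$ be the elements of $W_{i-1}$ before and after $W_i$, respectively. Finally, choose $e^*\in W_r$ uniformly, let $L_{r+1}$ be the elements of $W_r$ before $e^*$, and put $H_{r+1}=W_r\setminus L_{r+1}$.

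The digraph has distinguished nodes $s=v_0,v_1,\dots,v_{r+1}$ and $t$. The arcs of $L_i$ form a path from $v_{i-1}$ to $v_i$, where $v_i=v_{i-1}$ if $L_i=\emptyset$. The arcs of $H_i$ are parallel arcs from $v_i$ to $t$. This digraph is series-parallel. With $L_{\le i}=L_1\cup\dots\cup L_i$, and $H_{\le i}$ defined likewise, its $s-t$ paths are the sets $L_{\le i}\cup\{h\}$ with $h\in H_i$. In the true order all of $L_{\le r+1}$ precedes $e^*$, which is the first element of $H_{\le r+1}$. Hence $e^*$ is the bottleneck element.

We fix the solver as follows. Among the optimal paths it returns one with the smallest index $i$, and among those the one whose arc $h$ comes first in $\pi$. Its cut consists of the arcs leaving the set of nodes reachable from $s$ by arcs that strictly precede the bottleneck element in $\pi$. We say that $\pi$ *resolves level $i$* if it places all of $L_{\le i}$ before all of $H_{\le i}$.

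**Lemma 3.** *If $\pi$ does not resolve level $i$, then the answer of the solver is determined by $\pi$ and the sets $L_j,H_j$ with $j\le i$.*

**Proof:** Let $\ell$ be the last element of $L_{\le i}$ in $\pi$. Some $h\in H_j$ with $j\le i$ precedes $\ell$, so no arc of the path $L_{\le j}\cup\{h\}$ comes after $\ell$. Every path of index larger than $i$ contains $\ell$. Thus the returned path has index at most $i$, and the bottleneck element does not come after $\ell$. The arcs strictly before the bottleneck element do not include $\ell$, so they do not reach $v_i$. Therefore the cut also depends only on the stated sets. ■

Next, we show that a fixed order is rarely correct at many positions. Let a set $W$ of $n$ elements be divided into $T$ equal segments by its true order. An order $\pi$ on $W$ is *sharp at $x\in\{1,\dots,T\}$* if it places all elements of the segments before $x$ in front of all elements of the segments after $x$.

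**Lemma 4.** *Let $0<\varepsilon<1$ and $T\ge(18/\varepsilon)^2$. If $\pi$ is fixed and the true order on $W$ is uniformly random, then $\pi$ is sharp at $\varepsilon T$ or more positions with probability at most $2^nT^{-\varepsilon n/8}$.*

**Proof:** Divide $\pi$ into $T$ equal segments as well. Suppose that $\pi$ is sharp at $x$. An element of a true segment after $x$ has at least $(x-1)n/T$ predecessors in $\pi$. Hence the $\pi$-segments before $x$ contain only elements of true segments $\le x$. Symmetrically, the $\pi$-segments after $x$ contain only elements of true segments $\ge x$.

Let $x_1<\dots<x_p$ be the sharp positions, with $p\ge\varepsilon T$. The differences $x_{i+1}-x_{i-1}$ sum to at most $2T$. So at least $\varepsilon T-2-\varepsilon T/2\ge\varepsilon T/4$ of them are at most $4/\varepsilon$. For each such $i$, every element of $\pi$-segment $x_i$ is *well placed*, in the sense that the indices of its true segment and its $\pi$-segment differ by at most $4/\varepsilon$. This gives at least $\varepsilon n/4$ well placed elements.

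Fix a set of $\lceil\varepsilon n/4\rceil\le n/2$ elements and reveal their true ranks one by one. Each is well placed with conditional probability at most
$$\frac{(8/\varepsilon+1)\,n/T}{n/2}\le\frac{18}{\varepsilon T}\le T^{-1/2}.$$
A union bound over at most $2^n$ sets completes the proof. ■

**Theorem 5.** *Let $r,q\ge1$ be integers with $2^{12}q\le\log^{(r)}m$. For every randomized reduction that makes at most $r$ calls and $qm$ comparisons, there is a maximum capacity path problem on a series-parallel digraph with $m$ arcs on which, with the solver above, it succeeds with probability at most $1/4$.*

**Proof:** By averaging, it suffices to consider a deterministic reduction on the random instance. We may assume that it makes exactly $r$ calls. Consider a modified run in which call $i$ is answered correctly if its order $\pi_i$ does not resolve level $i$, and by a fixed dummy answer otherwise. The two runs coincide unless some $\pi_i$ resolves level $i$ in the modified run. By Lemma 3, the answer to call $i$ in the modified run is a function of $\pi_i$ and the sets $L_j,H_j$ with $j\le i$.

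Fix $i$, and condition on $t_1,\dots,t_{i-1}$ and on the true ranks of all elements outside $W_{i-1}$. The true order on $W_{i-1}$ is still uniform, and $n=|W_{i-1}|=m/k_{i-1}$. The answers to the earlier calls are now fixed functions of the submitted orders. So $\pi_i$ is determined by the outcomes of at most $qm$ comparisons and takes at most $2^{qm}$ values.

Since $\varepsilon_in\log T_i/8=4qm$, Lemma 4 shows that the restriction of $\pi_i$ to $W_{i-1}$ is sharp at $\varepsilon_iT_i$ or more positions with probability at most
$$2^{qm}\,2^{n}\,2^{-4qm}\le2^{-2m}\le\varepsilon_i .$$
The index $t_i$ is independent of $\pi_i$ and of the true order. Moreover, $\pi_i$ can resolve level $i$ only if it is sharp at $t_i$. Hence it resolves level $i$ with probability at most $2\varepsilon_i$, and the two runs differ with probability at most $\sum_i2\varepsilon_i\le1/8$.

The modified run does not depend on the choice of $e^*$ in $W_r$. It therefore outputs $e^*$ with probability at most $1/|W_r|\le1/8$. ■

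**Corollary 6.** *Consider reductions that work for every clutter and every ordered solver.*

*(a) With $1\le r\le\log^*m-5$ calls, $\Theta(m\log^{(r)}m)$ comparisons are necessary and sufficient for success probability $1/2$.*

*(b) With $O(m)$ comparisons, $\log^*m-O(1)$ calls are necessary for success probability $1/2$.*

*(c) If a comparison costs $1$ and a call costs $m$, then every randomized reduction that is always correct has worst-case expected cost $\Omega(m\log^*m)$.*

**Proof:** In (a) we have $\log^{(r)}m>2^{16}$, so Theorems 2 and 5 apply. Statement (b) is Theorem 5 with constant $q$. For (c), take $r=q=\lfloor\frac12\log^*m\rfloor$, which satisfies (1) for large $m$. If the expected cost were at most $rm/2$, then stopping at cost $rm$ would give success probability at least $1/2$, contradicting Theorem 5. ■

## 3 Reductions to an Incremental Solver

A call to an ordered solver cannot be interrupted, and its work is lost for the next call. Graph search is more flexible. The algorithms in [6, 8] enlarge the set of nodes reachable from $s$ as further arcs are admitted, and such a search can be stopped or rolled back.

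The state of an ***incremental solver*** is a set $X\subseteq E$, initially empty. An *insertion* adds one element, runs for some number of steps, and reports whether the new state contains a member of $\mathfrak R$. Any sequence of insertions of distinct elements takes $O(m)$ steps in total, so the ordered problem is solved in linear time.

A reduction may now keep all states it has reached, free of charge. It may insert any element into any of them with a step limit $b\ge1$. The insertion is aborted if it is not complete after $b$ steps. The reduction sees the number of steps and the report. Its *cost* is the number of comparisons plus the number of solver steps. Pausing and resuming an insertion can be simulated at a constant factor, by restarting it with doubled limits.

We use the following instances. Let $F:E\to\{0,\dots,m\}$ be nondecreasing along $\prec$ and attain the value $m$. The digraph $G_F$ contains a dead-end path $p_{m-1}\to\dots\to p_0$ and a disjoint path of $m$ arcs from a node $z$ to $t$. These arcs have infinite capacity, are always present, and do not belong to $E$. An element $e\in E$ is an arc from $s$ to $p_{F(e)}$ if $F(e)<m$, and from $s$ to $z$ otherwise. The bottleneck element is the first $e$ with $F(e)=m$. The solver is the forward search from $s$. It spends one step per scanned arc and stops searching once $t$ is reached.

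A *probe* $(e,\tau)$ returns $F(e)$ if $F(e)<\tau$, and "no" otherwise. Let $F(X)$ be the maximum of $F$ on $X$, with $F(\emptyset)=0$. Insertions into states with $F(X)=m$ give no information, so we ignore them.

**Lemma 7.** *The outcome of inserting $e$ into $X$ with limit $b$ is determined by the probe $(e,\tau)$ with $\tau=\min\{m,F(X)+b\}$. If the answer is "no", the insertion costs at least $\tau-F(X)$.*

**Proof:** A complete insertion takes $1+\max\{0,F(e)-F(X)\}$ steps if $F(e)<m$, and $1+m$ steps otherwise. If $F(e)<\tau$, it completes and $F(e)$ is known. If $F(e)\ge\tau$ and $\tau<m$, it is aborted after $b=\tau-F(X)$ steps. If $F(e)=\tau=m$, it costs $\min\{b,m+1\}\ge m-F(X)$. ■

We describe an adversary that answers comparisons and probes. Its aim is to make the reduction pay about $j$ times for the same arcs of the dead-end path.

Write $f^{[x]}$ for the $x$-fold iterate of $f$. Let $A_1(x)=2^x$, $A_{i+1}(x)=A_i^{[x]}(x)$ and $\alpha(m)=\min\{i:A_i(i)\ge m\}$. Put $j=\lfloor(\alpha(m)-1)/8\rfloor$ and assume $j\ge4$. The parameters of Section 2 are no longer needed. We now let $k_0$ be the least power of two with $k_0\ge4j$, and define
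$$D_d=k_d^4,\qquad T_d=2^{D_d},\qquad k_{d+1}=T_d^2,\qquad n_d=m/k_d,\qquad u_d=m/T_d .$$
Then $n_d>u_d>n_{d+1}=u_d/T_d$. By Lemma 9 below, these are integers for all depths $d$ that occur.

**Blocks.** A *block of depth $d$* is a set of $n_d$ elements together with a complete binary tree of height $D_d$, whose $T_d$ leaves are called *buckets*. Each element sits at a node, initially the root, and can be moved to a child.

A node at distance $i$ from the root has *quota* $n_d/2^i$. Its *load*, the number of elements in its subtree, never exceeds the quota. The node is *full* if the two are equal. An element at an inner node can always be moved to a child that is not full. We call a move *forced* if the sibling of its destination is full.

A bucket holds a list, to which arriving elements are appended. It may also hold one block of depth $d+1$, its *sub-block*, whose elements count towards its load. The adversary commits itself only to the following order. Elements in disjoint subtrees are ordered from left to right. Within a bucket the list comes first, in its own order, followed by the sub-block. There is one *top block* of depth 0. The remaining $m-n_0$ elements come last, in a fixed order, and have $F=m$.

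To compare two elements, take the deepest block containing both. As long as one of them sits at an inner node whose subtree contains the other, move it to a child that is not full, avoiding the subtree containing the other element if possible. At the end their order is determined. At most two of these moves are unforced.

**Lemma 8.** *If the load of a bucket $\beta$ is less than half its quota, then $n_{d+1}$ elements sitting at one inner node can be moved to $\beta$ without exceeding any quota.*

**Proof:** Let $\delta(v)$ be the quota of $v$ minus its load. At the root $\delta=0$. The value of $\delta$ at a child of $v$ is at most $\delta(v)$ plus the number of elements sitting at $v$. Furthermore, $\delta(\beta)>n_d/(2T_d)\ge(D_d+1)n_{d+1}$. Hence some proper ancestor of $\beta$ holds at least $n_{d+1}$ elements. Take the lowest one. Every node below it on the path to $\beta$ has $\delta\ge\delta(\beta)-D_dn_{d+1}\ge n_{d+1}$. ■

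No order among these elements has been fixed, so they can form a sub-block of $\beta$.

**The front.** The adversary maintains a nondecreasing integer $a$, the *front*, initially 0. A block is unfinished when it is created and may later be *finished*. An unfinished block has a *current* bucket, initially its first. To *pass* this bucket means to make the next one current. Finishing a block passes all its remaining buckets.

The unfinished blocks form a chain, each being the sub-block of the current bucket of its predecessor. The current bucket of the last block is the *open* bucket.

A bucket receives as its *label* the value of the front when it becomes current. If this never happens, it receives the value of the front when its block is finished. We define $F(e)$ as the label of the bucket in whose list $e$ ends up. Labels are assigned from left to right, so $F$ is nondecreasing along $\prec$.

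To *locate* $e$, take the last block of the chain that contains $e$. Move $e$ as if it were compared with an element at the end of the current bucket of that block. This takes at most one unforced move. If $e$ is now to the right of that bucket, it is *ahead*. Elements outside the top block are always ahead. Otherwise $e$ is *behind*. In that case, if $e$ is not yet in a list, we move it through passed nodes and finished blocks down to one. This fixes $F(e)\le a$.

Every block $B$ has a *rank* and a *target* $\tau(B)$, and every unfinished block is either *active* or *retired*. The top block is active, with rank $j$ and target $m$. Every other block has a *parent*, which is assigned when it is created. For a block $P$ of depth $d$ we put $\gamma(P)=n_{d+1}$.

**Algorithm 1.** (Answering a Probe $(e,\tau)$)

1. Locate $e$. If $e$ is behind, answer truthfully and STOP.
2. Let $B$ be the last block, $d$ its depth and $\beta$ the open bucket. If $\tau\le a+u_d$, answer "no" and STOP.
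3. If the load of $\beta$ is at least half its quota, set $a:=a+u_d$, pass $\beta$, run Algorithm 2 and go to Step 1.
4. Let $P$ be the last active block with $\tau(P)\ge\tau$. If $P=B$ and $B$ has rank 1, answer "no", set $a:=\tau$, pass $\beta$, run Algorithm 2 and STOP.
5. Retire all active blocks after $P$. By Lemma 8, create an active sub-block of $\beta$. Its parent is $P$, its rank is one less than that of $P$, and its target is $\tau$ rounded up to a multiple of $\gamma(P)$. Answer "no".

**Algorithm 2.** (Closing Blocks)

1. Find the first active block $B'$ with a parent $P$ such that $\tau(B')-a\le\gamma(P)$. If there is none, STOP.
2. Set $a:=\tau(B')$, finish all blocks after $P$, pass the current bucket of $P$, and go to Step 1.

The game ends as soon as $a\ge m/2$. The adversary then *completes* the instance: it sets $a:=m$, finishes all blocks and moves all elements to lists. It may also do so at any earlier time.

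The following properties hold whenever Step 1 of Algorithm 1 begins.

- **(P1)** The active blocks have ranks $j,j-1,\dots$, each is the parent of the next, and the last block of the chain is active.
- **(P2)** The target of an active block with parent $P$ is at most $\tau(P)$, and at least the target of every block after $P$.
- **(P3)** An active block of depth $d$ with parent $P$ has target greater than $a+\gamma(P)$, and $\gamma(P)\ge n_d>u_d$.

Algorithm 2 preserves (P1) and (P2) and restores (P3), so only Step 5 has to be checked. There $\tau(P)$ is a multiple of $\gamma(P)$, so the new target is at most $\tau(P)$. If $P=B$, then $\tau-a>u_d>\gamma(P)$. If $P\ne B$, then $\tau$ exceeds the target of the previously active child of $P$, which by (P2) and (P3) is at least every target after $P$ and greater than $a+\gamma(P)$. This proves the three properties, and it shows that in Step 5
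$$\tau-a>\gamma(P). \tag{2}$$

Consequently, the front never exceeds the target of an active block, and a block is finished only when the front has reached its target. If a bucket is passed while its block stays unfinished, the front has advanced by at least $u_d$ since the bucket became current. As $T_du_d=m$, no block runs out of buckets during the game.

**Lemma 9.** *Every block has a depth $d$ with $k_{d+1}\le m$.*

**Proof:** Let $\varphi(k)=2^{2k^4}$, so that $k_{d+1}=\varphi(k_d)$. Call $k_d$ the parameter of a block of depth $d$. Define
$$g_1(k)=k,\qquad g_{i+1}(k)=(g_i\circ\varphi)^{[\varphi(k)]}(k).$$
We claim that a block of rank $i$ and parameter $k$, and all its descendants under the parent relation, have parameters at most $g_i(k)$.

Blocks of rank 1 have no children. Let $P$ have rank $i+1$ and parameter $k$. The children created while one bucket of $P$ is current have strictly increasing targets, which are multiples of $m/\varphi(k)$. So there are at most $\varphi(k)$ of them. The first has parameter $\varphi(k)$. By (P1), each further one is a sub-block in the previous child or in a descendant of that child. The claim follows by induction.

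Put $h_i=g_i\circ\varphi$. For $k\ge16$ we show $h_i(k)\le A_{2i}(k)$. This holds for $h_1=\varphi$. With $y=\varphi(\varphi(k))$, induction gives
$$h_{i+1}(k)\le A_{2i}^{[y]}(y)=A_{2i+1}(y)\le A_{2i+1}^{[3]}(k)\le A_{2i+2}(k).$$
Since $16\le k_0<8j$, we obtain $\varphi(g_j(k_0))\le A_{2j+1}(k_0)\le A_{8j}(8j)<m$. ■

**Lemma 10.** *Whenever the instance is completed, it agrees with all answers given so far.*

**Proof:** Moves only refine the order, and returned values of $F$ are labels. It remains to consider an answer "no" to a probe $(e,\tau)$ with $e$ ahead. If $e$ is outside the top block, then $F(e)=m$. Otherwise $F(e)$ is a label assigned no earlier than the moment at which the open bucket $\beta$ is passed. We show that the front is at least $\tau$ at that moment. This is clear if the moment is the completion.

In Step 4 the front is set to $\tau$. In Step 5, $\beta$ receives a sub-block of target at least $\tau$, and $\beta$ is passed only when this block is finished. Suppose the answer was given in Step 2, so that $\tau\le a+u_d$. The front then stays unchanged until Step 3, 4 or 5 is applied to $\beta$. Each of these steps ensures that the front is at least $a+u_d$ when $\beta$ is passed. ■

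**Lemma 11.** *During the first $jm$ comparisons and probes, Step 3 advances the front by at most $n_d/j$ in total within any one block of depth $d$.*

**Proof:** Call a move *early* if it leaves a node that has a bucket below it which is not yet passed. At each node the early moves precede the other moves. Forced moves from a node begin only after one child has been filled, and that child was filled by unforced moves. Hence the block has at most as many forced early moves as unforced early moves.

There are three sources of unforced early moves.

- Each comparison and each first location of a probed element causes at most two.
- Locating an element again after Step 3 causes one only if the current bucket of this block has changed. This gives at most $T_d\le m$ in total.
- Creating sub-blocks causes at most $T_dn_{d+1}D_d\le m$.

So there are at most $2(2jm+2m)\le8jm$ early moves.

A bucket passed in Step 3 contains at least $n_d/(2T_d)$ elements, each of which has made $D_d$ early moves. Thus there are at most $16jk_dT_d/D_d$ such buckets. Each advances the front by $m/T_d$, and
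$$\frac{16jk_dm}{D_d}=\frac{16j\,n_d}{k_d^2}\le\frac{n_d}{j}.$$
■

The main conclusion for incremental solvers follows from Lemmas 7 to 11.

**Theorem 12.** *Let $j=\lfloor(\alpha(m)-1)/8\rfloor\ge4$. Every deterministic reduction that solves all instances $G_F$, with the forward search as incremental solver, has cost at least $(j-1)m/24$ on one of them. In particular, its worst-case cost is $\Omega(m\,\alpha(m))$.*

**Proof:** Suppose that the cost is always smaller. By Lemma 10, the reduction then makes fewer than $jm$ comparisons and probes against the adversary.

We first show that the front reaches $m/2$. Suppose the reduction stops with output $e$ while $a<m/2$. Apply Steps 1 to 3 to the additional probe $(e,m)$. Step 2 does not stop, since $a+u_d<m$. If $e$ is found behind, then $F(e)<m$ and the output is wrong. If Step 4 is reached, set $a:=m$, create a sub-block in the open bucket and complete the instance. The elements of this sub-block have $F=m$ and precede $e$, so the output is wrong again. The only remaining possibility is that the front reaches $m/2$ in Step 3.

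Define the *length* of a block as its target minus the value of the front at its creation. Let $\Lambda$ be the total length of all blocks other than the top block. Each of them is created by its own probe $(e,\tau)$, which is answered "no". The value $F(X)$ of the state used is zero or was returned earlier, so $F(X)\le a$. By Lemma 7 the insertion costs at least $\tau-a$. By (2) the length of the new block is at most $2(\tau-a)$. Hence the cost of the reduction is at least $\Lambda/2$.

The front advances in three ways.

- *In Step 4.* By (P1), $j-1$ blocks other than the top block are active. For each of them, the advance lies between the front at its creation and its target. These advances therefore total at most $\Lambda/(j-1)$.
- *In Step 3.* By (2) and (P3), a block of depth $d$ other than the top block has length greater than $n_d$. By Lemma 11 these advances total at most $(\Lambda+m)/j$.
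- *In Algorithm 2.* If $P$ has depth $d$, the advance is at most $\gamma(P)=u_d/T_d\le u_d/j$. The bucket of $P$ that is passed has a sub-block of length greater than $u_d$, and different advances belong to different buckets. These advances total at most $\Lambda/j$.

Together they give
$$\frac m2\le\frac{3\Lambda}{j-1}+\frac mj .$$
Since $j\ge4$, we obtain $\Lambda\ge(j-1)m/12$. The cost is thus at least $(j-1)m/24$, a contradiction. ■
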